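\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ALG}{\textsc{LTDE-Neural-AC}}
\newcommand{\QED}{\hfill\mbox{\bf Q.E.D.}}

\begin{document}

\title{Convergence of Mean-Field Multi-Agent Neural Actor-Critic:\\ A Direct Approach}
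\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question in multi-agent reinforcement learning (MARL) is whether policies trained on local information can approach a global optimum. For a network of states, Gu, Guo, Wei and Xu answered it with the algorithm \ALG. They bounded its optimality gap after $T$ actor steps with batch size $B$ by a quantity of order $B^{-1/2}+T^{-1/4}$.

This paper gives a short, self-contained proof of their theorem. One approximation lemma serves both neural networks, and the critic and the actor are then each handled by one drift inequality. For the same algorithm and parameters, the proof gives the order $B^{-1}+T^{-1/2}$. As in the original proof, the assumption on the policy class is applied at the iterates, although it is printed for stationary points only. The exact relation to the printed statement is explained.
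\end{abstract}

\noindent{\bf Keywords:} Multi-Agent Reinforcement Learning, Neural Actor-Critic, Moreau Envelope

\section{Introduction}
In applications of multi-agent reinforcement learning (MARL) such as ride-sharing and routing, many identical agents move on a graph and interact with the agents nearby. Gu, Guo, Wei and Xu \cite{GGWX} call this a {\it network of states}. Their algorithm \ALG\ attaches to each state an actor, which sees that state only, and a critic, which sees its $k$-hop neighborhood. Their main result \cite[Theorem 5.10]{GGWX} bounds the gap in the discounted return $J$ by
\begin{equation}\label{eq:original}
\min_{t\in[T]}\E\big[J(\theta^*)-J(\theta(t))\big]\le
\mathcal O\Big(|\Sc|^{1/2}B^{-1/2}+|\Sc||\Ac|^{1/4}\big(\gamma^{k/8}+T^{-1/4}\big)\Big).
\end{equation}
Here $\Sc$ and $\Ac$ are the state and action spaces of one agent, $\gamma$ is the discount factor, $T$ is the number of actor steps and $B$ is the batch size.

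The original proof has two parts. For the critic, it constructs the fixed point of a projected Bellman operator on linearized networks, imports the convergence theorem of Cai et al.\ \cite{CYLW}, and compares the fixed point with the Q-function. For the actor, it follows Wang et al.\ \cite{WCYW}: it proves convergence of a gradient mapping, proves that stationary points are nearly optimal, and transfers that estimate to the iterates. Both parts import further results on random features and linearization.

Later work treats {\it networks of agents}. Dai et al.\ \cite{DMYR} also build on \cite{WCYW}. Wang, Zhang, Huang and Liu \cite{WZHL} allow deep critics, but assume gradient domination and bounds on the linearization error. We know of no earlier simplification of the proof of \eqref{eq:original}.

\paragraph{Our work.} The proof has three components. The first is an approximation lemma that holds simultaneously for all targets, inputs and admissible weights, so that the target may depend on the run of the algorithm. The second is a drift inequality that compares the critic directly with the true Q-function. The third is a drift inequality for a Moreau envelope, which bounds the optimality gap itself. No projected Bellman equation, gradient mapping or stationarity theorem is needed. Apart from elementary convexity, we quote only the policy gradient theorem, the performance difference lemma and three textbook facts on Rademacher averages. The outcome is the bound $\mathcal O(|\Sc|B^{-1}+|\Sc||\Ac|T^{-1/2})$ of Theorem \ref{thm:actor}. Corollary \ref{cor:original} deduces \eqref{eq:original}, and Remark \ref{rem:printed} compares the hypotheses with those printed in \cite{GGWX}.

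\paragraph{Our contribution.} What we add is the short route and the sharper rate for this algorithm. The tools come from three lines of research.

The first is the approximation theory of wide networks. Counting sign changes by Gaussian anti-concentration is standard (Du et al.\ \cite{DZPS}), as is the use of VC bounds for uniformity in the input (Ji et al.\ \cite{JTX}). Cayci et al.\ \cite{CHS} pointed out that an actor needs a uniform approximation bound, and proved one for natural actor-critic. Our proof compares support functions, as in the approximation of zonoids (Bourgain et al.\ \cite{BLM}).

The second is the analysis of temporal difference learning. Our critic argument is that of Bhandari et al.\ \cite{BRS}, with the direct comparison to the true value function used for neural critics by Cayci et al.\ \cite{CSHS} and Tian et al.\ \cite{TPO}. The exponential decay and the cancellation of distant critics come from Qu et al.\ \cite{QWL} and \cite{GGWX}, and are reproved here.

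The third is nonconvex optimization. The Moreau envelope and its one-step estimate are taken from Davis and Drusvyatskiy \cite{DD}. Fatkhullin et al.\ \cite{FHH} use the envelope for global rates under hidden convexity, and Xiao \cite{X} obtains fast rates for exact policy gradients from gradient domination. The function $u_\theta$ below, and its use with the performance difference lemma, come from \cite{WCYW}.

\paragraph{Notation.} We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean norm, $\Proj$ for the Euclidean projection, and $\|\cdot\|_\nu$, $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L^2(\nu)$. The letter $C$ denotes constants depending only on $r_{\max}$, $(1-\gamma)^{-1}$, the constants $\Sigma,D,L$ of Section \ref{sec:conv}, and the constants implicit in $\Omega(\cdot)$. These quantities are also suppressed in \eqref{eq:original}. Numbered references to \cite{GGWX} follow its arXiv version.

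\section{Mean-field MARL on a Network of States}
This section recalls the model and the algorithm of \cite{GGWX}. The radius and the temperature are fixed at $R=\tau=1$, as in their main theorem.

\subsection{Review of the Model}
Let $\Sc$ be the vertex set of a finite undirected graph, and let $\Ac$ be finite. Denote by $\Nc_s^k$ the ball of radius $k\ge1$ around $s$, and put $\Nc_s=\Nc^1_s$ and $n_k=\max_s|\Nc_s^k|$. There are $N$ agents, with empirical state distribution $\mu$. The agents at $s$ form a {\it team}, whose empirical action distribution is $h(s)$, with $h(s)=0$ for an empty team. The pairs $\zeta=(\mu,h)$ form a finite set $\Xi$. Write $\zeta_s=(\mu(s),h(s))$ and $\zeta_s^k=(\zeta_y)_{y\in\Nc_s^k}$.

Given $\zeta$, the agents move independently. An agent at $s$ with action $a$ moves within $\Nc_s$ according to $P(\cdot\,|\,s,\mu(\Nc_s),a)$, and earns $r(s,\mu(\Nc_s),a)\in[-r_{\max},r_{\max}]$. As in \cite[Appendix A]{GGWX}, the average reward of the agents is $\sum_s r_s$, where
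\[
r_s(\zeta)=\mu(s)\sum_{a\in\Ac}h(s)(a)\,r(s,\mu(\Nc_s),a).
\]
A policy has the product form $\Pi^\theta(h\,|\,\mu)=\prod_s\Pi_s^{\theta_s}(h(s)\,|\,\mu(s))$. It induces a Markov kernel $P_\theta$ on $\Xi$, with stationary distribution $\nu_\theta$. Define
\[
Q_s^\theta=\sum_{t\ge0}\gamma^tP_\theta^tr_s,\qquad Q^\theta=\sum_sQ_s^\theta,\qquad A^\theta=Q^\theta-\E_{\Pi^\theta}[Q^\theta\,|\,\mu].
\]
Both $|Q_s^\theta|$ and $|Q^\theta|$ are at most $\bar Q=r_{\max}/(1-\gamma)$. A {\it localized Q-function} $\widehat Q_s^\theta(\zeta_s^k)$ is any weighted average of $Q_s^\theta$ over the pairs that agree with $\zeta$ on $\Nc_s^k$.

The initial $\mu$ has a fixed law. Let $J(\theta)$ be the expected discounted sum of the average rewards. Let $\sigma_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(\mu_t,h_t)$ be the visitation measure, and $\bar\sigma_\theta$ its marginal in $\mu$.

\subsection{Review of the Algorithm}
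\paragraph{Neural Networks.} For $x\in\R^d$ and $W=(W_1,\dots,W_M)\in\R^{Md}$, set
\[
f(x;W)=\frac1{\sqrt M}\sum_{m=1}^Mb_m\max\{W_m^\top x,0\}=\phi_W(x)^\top W,\qquad
[\phi_W(x)]_m=\frac{b_m}{\sqrt M}\one\{W_m^\top x>0\}\,x .
\]
The signs $b_m\in\{-1,1\}$ are not trained, and their values play no role below. Note that $\|\phi_W(x)\|\le\|x\|$. An {\it initialization} $w$ has independent blocks $w_m\sim N(0,I_d/d)$. With $v\sim N(0,I_d/d)$, it determines a box and a function class,
\begin{align*}
\Bc(w)&=\big\{W:\|W-w\|_\infty\le M^{-1/2}\big\},\\
\Fc(w)&=\big\{x\mapsto f(x;w)+\E_v[\one\{v^\top x>0\}\,x^\top\iota(v)]\ :\ \iota:\R^d\to[-1,1]^d\text{ measurable}\big\}.
\end{align*}

\paragraph{Critic Update.} Given $\theta$, each state $s$ draws a fresh initialization $\omega_s(0)$. Step $t$ draws a fresh sample $\zeta\sim\nu_\theta$, $\zeta'\sim P_\theta(\zeta,\cdot)$, and sets
\begin{align*}
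\delta_t&=f(\zeta_s^k;\omega_s(t))-r_s(\zeta)-\gamma f(\zeta_s'^{\,k};\omega_s(t)),\\
\omega_s(t+1)&=\Proj_{\Bc(\omega_s(0))}\big(\omega_s(t)-\eta_{\rm critic}\,\delta_t\,\phi_{\omega_s(t)}(\zeta_s^k)\big).
\end{align*}
The output $\bar\omega_s$ is the average of $\omega_s(0),\dots,\omega_s(T_{\rm critic}-1)$.

\paragraph{Actor Update.} The policy $\Pi_s^{\theta_s}(h(s)\,|\,\mu(s))$ is proportional to $\exp f(\zeta_s;\theta_s)$ over the feasible $h(s)$. Its score is
\[
\Phi_s^\theta(\zeta)=\phi_{\theta_s}(\zeta_s)-\E_{\Pi^\theta}[\phi_{\theta_s}(\zeta_s)\,|\,\mu].
\]
Since $\|\zeta_s\|^2\le2$, the vector $\Phi^\theta=(\Phi_s^\theta)_s$ satisfies $\|\Phi^\theta\|^2\le8|\Sc|$. Draw initializations $\theta_s(0)$, put $\Bc=\prod_s\Bc(\theta_s(0))$, and let $\theta^*$ maximize $J$ on $\Bc$. Start from $\theta(1)=\theta(0)$. Step $t$ runs the critic at $\theta(t)$, draws $B$ fresh samples from $\sigma_{\theta(t)}$, and lets $\widehat g_s(t)$ be the sample mean of
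\[
\frac1{1-\gamma}\sum_{y\in\Nc_s^k}f(\zeta_y^k;\bar\omega_y)\,\Phi_s^{\theta(t)}(\zeta).
\]
It then sets $\theta(t+1)=\Proj_\Bc(\theta(t)+\eta\,\widehat g(t))$, which can be computed state by state.

\paragraph{Two Classical Identities.} The policy gradient theorem (Sutton et al.\ \cite{SMSM}) and the performance difference lemma (Kakade and Langford \cite{KL}) state that
\begin{align}
(1-\gamma)\nabla_{\theta_s}J(\theta)&=\E_{\sigma_\theta}[Q^\theta\,\Phi_s^\theta]=\E_{\sigma_\theta}[A^\theta\,\phi_{\theta_s}(\zeta_s)],\label{eq:pg}\\
(1-\gamma)\big(J(\theta^*)-J(\theta)\big)&=\E_{\sigma_{\theta^*}}[A^\theta].\label{eq:pd}
\end{align}
If $\nabla J$ is continuous, as will be assumed, then \eqref{eq:pg} also holds at the kinks of the network. Indeed, the inputs are nonnegative, so lowering all weights slightly moves $\theta$ off the kinks without changing $\phi$.

\section{Analysis of Localization, Approximation and Ascent}
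This section states three lemmas, none of which uses the assumptions of Section \ref{sec:conv}. They are proved in Appendices \ref{app:decay}--\ref{app:ascent}. The first bounds the cost of localization.

\begin{Lemma}[Exponential Decay]\label{lem:decay}
For all $\theta$, $s$ and $\zeta$, $|Q_s^\theta(\zeta)-\widehat Q_s^\theta(\zeta_s^k)|\le2\bar Q\gamma^{k/2}$.
\end{Lemma}

The second contains all that is needed about wide networks.

\begin{Lemma}[Uniform Approximation]\label{lem:net}
Let $\Xc\subset[0,1]^d$ be finite, and let $w$ be an initialization. There is a random variable $\varepsilon=\varepsilon(w)\in[0,3d]$ with $\E\varepsilon\le Cd^2/\sqrt M$ such that, in the sup norm on $\Xc$:
\begin{enumerate}
\item[(a)] $\|f(\cdot\,;U)-\phi_W^\top U\|_\infty\le\varepsilon$ for all $U,W\in\Bc(w)$;
\item[(b)] for every $F\in\Fc(w)$ there is $U\in\Bc(w)$ with $\|F-\phi_W^\top U\|_\infty\le\varepsilon$ for all $W\in\Bc(w)$.
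\end{enumerate}
\end{Lemma}

The third concerns an arbitrary smooth objective.

\begin{Lemma}[Projected Ascent]\label{lem:ascent}
Let $\Bc$ be a compact convex set of diameter at most $\Delta$. On $\Bc$, let $J$ have maximum $J^*$ and an $L$-Lipschitz gradient of norm at most $G$. Both $J$ and $\Bc$ may be random. Let $0<\eta\le1/(2L)$, $\theta_1\in\Bc$ and
\[
\theta_{t+1}=\Proj_\Bc\big(\theta_t+\eta(\nabla J(\theta_t)+\chi_t+\xi_t)\big).
\]
Suppose that for all $t\in[T]$, $\E\|\chi_t\|^2\le\beta^2$, $\E\|\xi_t\|^2\le V$, $\E[\xi_t\,|\,J,\Bc,\theta_t,\chi_t]=0$, and
\begin{equation}\label{eq:dom}
\E[J^*-J(\theta_t)]\le\E\max_{\theta\in\Bc}\nabla J(\theta_t)^\top(\theta-\theta_t)+\epsilon_0 .
\end{equation}
Then, with $K=G/L+3\Delta$,
\[
\min_{t\in[T]}\E[J^*-J(\theta_t)]\le\max\Big\{2\epsilon_0,\ K\sqrt{8(\beta^2+L\eta V)},\ \frac{32K^2}{\eta T}\Big\}.
\]
\end{Lemma}

\section{Convergence of the Critic and the Actor}\label{sec:conv}
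\paragraph{Convergence of the Critic.} One assumption is needed, namely Assumption 5.1 of \cite{GGWX}.

\begin{Assumption}[Critic Class]\label{ass:critic}
For each $s$ and $\theta$, $\widehat Q_s^\theta\in\Fc(\omega_s(0))$.
\end{Assumption}

\begin{Theorem}\label{thm:critic}
Let Assumption \ref{ass:critic} hold, and let $d=|\Nc_s^k|(|\Ac|+1)$. If $T_{\rm critic}=\Omega(M)$ and $\eta_{\rm critic}=\min\{(1-\gamma)/8,T_{\rm critic}^{-1/2}\}$, then
\[
\E\|f(\cdot\,;\bar\omega_s)-Q_s^\theta\|_{\nu_\theta}^2\le C\big(d^3M^{-1/2}+\gamma^k\big).
\]
\end{Theorem}

The first term comes from the network and its training, and the second from localization. The proof is in Appendix \ref{app:critic}.

\paragraph{Convergence of the Actor.} The next three assumptions are Assumptions 5.5--5.7 of \cite{GGWX}. The fourth is their Assumption 5.9, in the form in which their proof uses it.

\begin{Assumption}[Variance]\label{ass:var}
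Conditionally on the past and on the critics of step $t$, $\E\|\widehat g_s(t)-\E\widehat g_s(t)\|^2\le\Sigma^2/B$ for each $s$.
\end{Assumption}

\begin{Assumption}[Change of Measure]\label{ass:measure}
For every $\theta$, $\|d\sigma_\theta/d\nu_\theta\|_{\nu_\theta}\le D$.
\end{Assumption}

\begin{Assumption}[Smoothness]\label{ass:lip}
The gradient $\nabla J$ is $L$-Lipschitz.
\end{Assumption}

\begin{Assumption}[Policy Class]\label{ass:policy}
For $\theta=\theta(1),\dots,\theta(T)$, the function
\[
u_\theta(\zeta)=\frac{d\sigma_{\theta^*}}{d\sigma_\theta}(\zeta)-\frac{d\bar\sigma_{\theta^*}}{d\bar\sigma_\theta}(\mu)+\sum_s\phi_{\theta_s}(\zeta_s)^\top\theta_s
\]
has the form $\sum_sF_s(\zeta_s)$ with $F_s\in\Fc(\theta_s(0))$.
\end{Assumption}

The densities exist because every policy charges every feasible $h$.

\begin{Theorem}\label{thm:actor}
Let Assumptions \ref{ass:critic} and \ref{ass:var}--\ref{ass:policy} hold. Take $T_{\rm critic}$ and $\eta_{\rm critic}$ as in Theorem \ref{thm:critic}, and let $\eta=T^{-1/2}$, $M=\Omega((n_k|\Ac|)^5T^8)$ and $\gamma\le T^{-2/k}$. Then
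\begin{equation}\label{eq:main}
\min_{t\in[T]}\E\big[J(\theta^*)-J(\theta(t))\big]\le C\min\Big\{1,\ \frac{|\Sc|}B+\frac{|\Sc||\Ac|}{\sqrt T}\Big\}.
\end{equation}
\end{Theorem}

The proof is in Appendix \ref{app:actor}. The parameters are exactly those of \cite[Theorem 5.10]{GGWX}. That theorem has one more hypothesis, its Assumption 5.2, which provides a universal constant $c_0$ such that, in particular,
\begin{equation}\label{eq:reg}
\mathbb P_{\zeta\sim\nu_\theta}\big(|v^\top\zeta|\le\alpha\big)\le c_0\alpha\qquad\text{for all }\alpha\ge0\text{ and }\|v\|=1 .
\end{equation}

\begin{Corollary}[Theorem of Gu, Guo, Wei and Xu]\label{cor:original}
In the setting of Theorem \ref{thm:actor}, the bound \eqref{eq:original} holds for all $T\ge|\Ac|^3$. If \eqref{eq:reg} is also assumed, as in \cite{GGWX}, it holds for all $T$.
\end{Corollary}

\noindent{\it Proof.} Use $\min\{1,a+b\}\le\sqrt a+b$ in \eqref{eq:main}. For $T\ge|\Ac|^3$ we have $|\Ac|T^{-1/2}\le|\Ac|^{1/4}T^{-1/4}$, which gives \eqref{eq:original}. For the second claim, some coordinate $h(s)(a)$ has mean at most $1/|\Ac|$ under $\nu_\theta$. By Markov's inequality it is at most $2/|\Ac|$ with probability at least $1/2$. Hence \eqref{eq:reg} gives $|\Ac|\le4c_0$, and so $|\Ac|T^{-1/2}\le(4c_0)^{3/4}|\Ac|^{1/4}T^{-1/4}$ for all $T$. \QED

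\begin{Remark}[Relation to the Printed Statement]\label{rem:printed}
Assumption 5.9 of \cite{GGWX} is printed for stationary points of $J$. However, the last step of their proof repeats the argument of their Proposition D.8 at $\theta(t)$, which requires Assumption \ref{ass:policy}. Dai et al.\ \cite{DMYR} impose the corresponding condition at the iterates explicitly. For a general smooth objective, information on stationary points alone gives no rate. For example, $x^3+\epsilon x$ on $[-1,1]$ has its maximizer as its only stationary point, yet ascent from $0$ is arbitrarily slow as $\epsilon\downarrow0$.

Read to the letter, the printed theorem also holds, but for a trivial reason. The measure $\nu_\theta$ has an atom, so \eqref{eq:reg} fails for $\alpha=0$ and $v$ orthogonal to that atom. We do not offer this as our proof. Corollary \ref{cor:original} is the statement that the original argument addresses, and Theorem \ref{thm:actor} does not use \eqref{eq:reg} at all. Without \eqref{eq:reg}, we claim no rate from the stationary-point form of the assumption.

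Assumptions \ref{ass:critic} and \ref{ass:lip} are idealizations too. The first ties a bounded function to an unbounded Gaussian initialization, and the second ignores the kinks of the network. They are kept unchanged from \cite{GGWX}, and no step below exploits these defects.
\end{Remark}

\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Proof of Lemma \ref{lem:decay}}\label{app:decay}
Start two copies of the chain from pairs that agree on $\Nc_s^k$. At each time, give each team the same random seed in both copies. If the copies agree on $\Nc_s^j$ with $j\ge2$, then the teams in $\Nc_s^{j-1}$ make the same moves, so the copies agree on $\Nc_s^{j-2}$ one step later. The two rewards $r_s$ therefore coincide at all times $t<k/2$, and the two values of $Q_s^\theta$ differ by at most $2r_{\max}\sum_{t\ge k/2}\gamma^t\le2\bar Q\gamma^{k/2}$. Averaging over the second starting pair gives the claim. \QED

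\section{Proof of Lemma \ref{lem:net}}\label{app:net}
For a class $\Gc$ of bounded functions, let $\mathcal R(\Gc)=\E\sup_{\psi\in\Gc}|\frac1M\sum_m\epsilon_m\psi(w_m)|$, where the $\epsilon_m$ are independent uniform signs. We use three facts.
\begin{itemize}
\item Symmetrization \cite[Lemma 2.3.1]{VW}: $\E\sup_{\psi\in\Gc}|\frac1M\sum_m\psi(w_m)-\E_v\psi(v)|\le2\mathcal R(\Gc)$.
\item Contraction \cite[Theorem 4.12]{LT}: $\mathcal R(\{|\psi|:\psi\in\Gc\})\le2\mathcal R(\Gc)$.
\item The VC bound \cite[Example 5.24]{W}: indicators of a class of VC dimension $n$ have $\mathcal R\le C\sqrt{n/M}$.
\end{itemize}
Let $\Gc$ be the absolutely convex hull of the indicators of open and closed half-spaces in $\R^d$. (The finitely many half-spaces used below suffice, so measurability is not an issue.) Half-spaces have VC dimension $d+1$, and taking the hull does not change $\mathcal R$. Hence
\[
Z:=\sup_{\psi\in\Gc}\Big|\frac1M\sum_m|\psi(w_m)|-\E_v|\psi(v)|\Big|\le1\qquad\text{satisfies}\qquad\E Z\le C\sqrt{d/M}.
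\]
All functions in the lemma vanish at $x=0$, so we may assume $0\notin\Xc$.

\medskip\noindent{\it Step 1: Few neurons change sign.} Call $m$ {\it loose} at $x$ if $|w_m^\top x|\le\|x\|_1/\sqrt M$, and let $p$ be the largest fraction of loose neurons over $x\in\Xc$. Since $w_m^\top x\sim N(0,\|x\|^2/d)$ and $\|x\|_1\le\sqrt d\|x\|$, a neuron is loose at a given $x$ with probability at most $d/\sqrt M$. The indicator of a slab lies in $2\Gc$, so $p\le d/\sqrt M+2Z$. Thus $\varepsilon:=d(2p+Z)$ satisfies $\varepsilon\le3d$ and $\E\varepsilon\le Cd^2/\sqrt M$.

If $m$ is not loose at $x$, then $W_m^\top x$ has the same sign for all $W\in\Bc(w)$. If it is loose, then $|U_m^\top x|\le2d/\sqrt M$ for all $U\in\Bc(w)$. Therefore
\begin{equation}\label{eq:flip}
\|(\phi_W-\phi_{W'})^\top U\|_\infty\le2dp\qquad\text{for all }U,W,W'\in\Bc(w).
\end{equation}
The choice $W'=U$ proves (a).

\medskip\noindent{\it Step 2: Duality.} Let $F\in\Fc(w)$ be given by $\iota$, and let $g\in\R^\Xc$ satisfy $\|g\|_1\le1$. For each $j\in[d]$, the function $\psi_j(v)=\sum_xg(x)x_j\one\{v^\top x>0\}$ lies in $\Gc$. Define $U\in\Bc(w)$ by $U_{mj}=w_{mj}+b_m\operatorname{sign}(\psi_j(w_m))/\sqrt M$. Then
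\[
\sum_xg(x)\big(F(x)-\phi_w(x)^\top U\big)=\sum_{j=1}^d\Big(\E_v[\iota_j(v)\psi_j(v)]-\frac1M\sum_m|\psi_j(w_m)|\Big)\le dZ .
\]
The left side is affine in each of $g$ and $U$, and both range over compact convex sets. By the minimax theorem, a single $U\in\Bc(w)$ achieves the bound $dZ$ for all $g$. This means $\|F-\phi_w^\top U\|_\infty\le dZ$. Adding \eqref{eq:flip} with $W'=w$ proves (b). \QED

\section{Proof of Lemma \ref{lem:ascent}}\label{app:ascent}
Consider the Moreau envelope
\[
\Psi(\theta)=\min_{v\in\Bc}\big\{J^*-J(v)+L\|v-\theta\|^2\big\},\qquad\text{so that }0\le\Psi\le J^*-J\text{ on }\Bc .
\]
The function being minimized is strongly convex. Let $v_t$ be its minimizer for $\theta=\theta_t$, and put $\rho_t=L\|v_t-\theta_t\|$ and $p_t=\nabla J(v_t)-2L(v_t-\theta_t)$. Optimality of $v_t$ means that $p_t^\top(\theta-v_t)\le0$ for all $\theta\in\Bc$, or equivalently that $v_t=\Proj_\Bc(v_t+\eta p_t)$.

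\medskip\noindent{\it Step 1: $\rho_t$ controls the gap.} Since $\|\nabla J(\theta_t)-p_t\|\le3\rho_t$, every $\theta\in\Bc$ satisfies
\[
\nabla J(\theta_t)^\top(\theta-\theta_t)\le\nabla J(\theta_t)^\top(v_t-\theta_t)+(\nabla J(\theta_t)-p_t)^\top(\theta-v_t)\le K\rho_t .
\]
By \eqref{eq:dom}, $\Gamma_t:=\E[J^*-J(\theta_t)]\le K\,\E\rho_t+\epsilon_0$.

\medskip\noindent{\it Step 2: Drift.} The projection is non-expansive, so $\|\theta_{t+1}-v_t\|\le\|y_t+\eta\chi_t+\eta\xi_t\|$, where
\[
y_t=(1-2L\eta)(\theta_t-v_t)+\eta\big(\nabla J(\theta_t)-\nabla J(v_t)\big),\qquad\|y_t\|\le(1-L\eta)\|\theta_t-v_t\|.
\]
Since $\xi_t$ is conditionally centered and the square is convex,
\[
\E\|\theta_{t+1}-v_t\|^2\le(1-L\eta)\,\E\|\theta_t-v_t\|^2+\eta\beta^2/L+\eta^2V .
\]
Using $v_t$ as a candidate in the definition of $\Psi(\theta_{t+1})$ gives
\begin{equation}\label{eq:drift}
\E\Psi(\theta_{t+1})\le\E\Psi(\theta_t)-\eta\big(\E\rho_t^2-\beta^2-L\eta V\big).
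\end{equation}

\noindent{\it Step 3: Recursion.} Suppose that $\Gamma=\min_{t\in[T]}\Gamma_t$ exceeds the first two terms of the claimed maximum. Step 1 then gives $\E\rho_t^2\ge\Gamma_t^2/(4K^2)$, so the bracket in \eqref{eq:drift} is at least $\Gamma_t^2/(8K^2)$. Put $z_t=\E\Psi(\theta_t)+\Gamma\ge\Gamma>0$ and $\alpha=\eta/(32K^2)$. For $t\in[T]$ we have $z_t\le2\Gamma_t$, hence $z_{t+1}\le z_t-\alpha z_t^2$, and hence $1/z_{t+1}\ge1/z_t+\alpha$. Therefore $\Gamma\le z_{T+1}\le1/(\alpha T)$. \QED

\section{Proof of Theorems \ref{thm:critic} and \ref{thm:actor}}
\subsection{Proof of Theorem \ref{thm:critic}: Convergence of the Critic}\label{app:critic}
Drop the indices $s$ and $\theta$, and write $n=T_{\rm critic}$ and $\lambda=\eta_{\rm critic}$. Functions of $\zeta_s^k$ are viewed as functions on $\Xi$. Condition on the initialization $w=\omega(0)$. Assumption \ref{ass:critic} and Lemmas \ref{lem:decay} and \ref{lem:net}(b) give $\omega^*\in\Bc(w)$ with
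\[
\|Q-\phi_W^\top\omega^*\|_\infty\le\kappa:=\varepsilon+2\bar Q\gamma^{k/2}\qquad\text{for all }W\in\Bc(w).
\]
Let $e_t=f(\cdot\,;\omega(t))-Q$. Then $\phi_{\omega(t)}^\top(\omega(t)-\omega^*)=e_t+q_t$ with $\|q_t\|_\infty\le\kappa$. Since $Q=r+\gamma PQ$, the mean of $\delta_t$ given $\omega(t)$ and $\zeta$ is $(e_t-\gamma Pe_t)(\zeta)$. By Jensen's inequality and stationarity, $\|Pe_t\|_\nu\le\|e_t\|_\nu$. Hence, given $\omega(t)$,
\begin{align*}
\E\big[\delta_t\,\phi_{\omega(t)}^\top(\omega(t)-\omega^*)\big]=\langle e_t-\gamma Pe_t,\,e_t+q_t\rangle_\nu
&\ge(1-\gamma)\|e_t\|_\nu^2-2\kappa\|e_t\|_\nu\\
&\ge\frac{1-\gamma}2\|e_t\|_\nu^2-\frac{2\kappa^2}{1-\gamma}.
\end{align*}
By the definitions of $\Bc(w)$ and $\Fc(w)$, both $f(\cdot\,;\omega(t))$ and $\widehat Q$ are within $d$ of $f(\cdot\,;w)$. So $|f(\cdot\,;\omega(t))|\le\bar Q+2d$, and $\delta_t^2\|\phi_{\omega(t)}\|^2\le Cd^3$. As the projection is non-expansive,
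\[
\E\|\omega(t+1)-\omega^*\|^2\le\E\|\omega(t)-\omega^*\|^2-\lambda(1-\gamma)\E\|e_t\|_\nu^2+C\lambda\kappa^2+C\lambda^2d^3 .
\]
Sum over $0\le t<n$, defining $\omega(n)$ by one further update. Since $\|w-\omega^*\|^2\le d$,
\[
\frac1n\sum_{t<n}\E\|e_t\|_\nu^2\le C\Big(\frac d{\lambda n}+\lambda d^3+\kappa^2\Big)\le C\Big(\frac{d^3}{\sqrt M}+\varepsilon^2+\gamma^k\Big).
\]
By Lemma \ref{lem:net}(a), $f(\cdot\,;\bar\omega)=\frac1n\sum_{t<n}\phi_{\bar\omega}^\top\omega(t)$ is within $\varepsilon$ of $Q+\frac1n\sum_{t<n}e_t$. By convexity, $\E\|f(\cdot\,;\bar\omega)-Q\|_\nu^2$ obeys the same bound with a larger $C$. Finally, average over $w$ and use $\E\varepsilon^2\le3d\,\E\varepsilon\le Cd^3/\sqrt M$. \QED

\subsection{Proof of Theorem \ref{thm:actor}: Convergence of the Actor}\label{app:actor}
The gap never exceeds $2\bar Q$, and we may take $L\ge1$. We may also assume $\sqrt T\ge\max\{2L,|\Sc||\Ac|\}$, since otherwise $|\Sc||\Ac|/\sqrt T\ge1/(2L)$ and \eqref{eq:main} is immediate. We apply Lemma \ref{lem:ascent} to $\theta_t=\theta(t)$. The box $\Bc$ has diameter $2\sqrt{|\Sc|(|\Ac|+1)}$, and $\|\nabla J\|\le C\sqrt{|\Sc|}$ by \eqref{eq:pg}. Hence $K^2\le C|\Sc||\Ac|$.

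\medskip\noindent{\it Step 1: Noise and bias.} Let $\nabla J(\theta_t)+\chi_t$ be the mean of $\widehat g(t)$ given the past and the current critics, and let $\xi_t$ be the remainder. Assumption \ref{ass:var} allows $V=|\Sc|\Sigma^2/B$.

Write $\theta=\theta_t$. Under $\sigma_\theta$, the actions of the teams are independent given $\mu$, and $\Phi_s^\theta$ is centered given $\mu$. If $y\notin\Nc_s^k$, then $\zeta_y^k$ does not contain $h(s)$, so $\E_{\sigma_\theta}[f(\zeta_y^k;\bar\omega_y)\Phi_s^\theta]=0$. In the mean of $\widehat g_s(t)$ we may therefore sum over all $y\in\Sc$. With $e_y=f(\cdot\,;\bar\omega_y)-Q_y^\theta$, identity \eqref{eq:pg}, the Cauchy--Schwarz inequality and Assumption \ref{ass:measure} give
\[
\|\chi_t\|=\frac1{1-\gamma}\Big\|\sum_y\E_{\sigma_\theta}[e_y\Phi^\theta]\Big\|\le C\sqrt{|\Sc|}\sum_y\|e_y\|_{\nu_\theta}.
\]
Apply Theorem \ref{thm:critic} conditionally on the past, with $d\le2n_k|\Ac|$. Since $n_k|\Ac|\le\sqrt T$, it gives
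\[
\E\|e_y\|_{\nu_\theta}^2\le C\big((n_k|\Ac|)^{1/2}T^{-4}+T^{-2}\big)\le CT^{-2}.
\]
Thus $\E\|\chi_t\|^2\le C|\Sc|^3T^{-2}$, and we may take $\beta^2=C|\Sc|/T$.

\medskip\noindent{\it Step 2: Gradient domination.} Again let $\theta=\theta_t$. Apply Lemma \ref{lem:net}(b) to each $F_s$ in Assumption \ref{ass:policy}. This gives $\theta'\in\Bc$ such that $\sum_s\phi_{\theta_s}^\top\theta_s'$ is uniformly within $\sum_s\varepsilon(\theta_s(0))$ of $u_\theta$. Since $A^\theta$ is centered given $\mu$, identity \eqref{eq:pd} reads
\[
(1-\gamma)\big(J(\theta^*)-J(\theta)\big)=\E_{\sigma_\theta}\Big[A^\theta\Big(u_\theta-\sum_s\phi_{\theta_s}^\top\theta_s\Big)\Big].
\]
Pair \eqref{eq:pg} with $\theta'-\theta$ and subtract:
\[
(1-\gamma)\big(J(\theta^*)-J(\theta)-\nabla J(\theta)^\top(\theta'-\theta)\big)
=\E_{\sigma_\theta}\Big[A^\theta\Big(u_\theta-\sum_s\phi_{\theta_s}^\top\theta'_s\Big)\Big]\le2\bar Q\sum_s\varepsilon(\theta_s(0)).
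\]
The right side has mean at most $C|\Sc||\Ac|^2/\sqrt M\le C|\Sc|T^{-4}$. So \eqref{eq:dom} holds with $\epsilon_0=C|\Sc|T^{-4}$.

\medskip\noindent{\it Step 3: Conclusion.} Since $2K\sqrt{\eta V}\le\eta K^2+V$ and $\eta=T^{-1/2}$, Lemma \ref{lem:ascent} yields
\[
\min_{t\in[T]}\E\big[J(\theta^*)-J(\theta(t))\big]\le C\Big(\epsilon_0+K\beta+V+\frac{K^2}{\sqrt T}\Big)\le C\Big(\frac{|\Sc|}B+\frac{|\Sc||\Ac|}{\sqrt T}\Big).
\]
\QED

\end{document}
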